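# The Memory Cost of Continual Domain Adversarial Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial domain adaptation compares source and target features, but a continual learner has discarded the source data by the time the target arrives. We determine, up to universal constants, how many bits it must keep in the worst case. Suppose that the source extractor is frozen, and that a feature vector, a discriminator and a target extractor take $b$, $d$ and $\ell\ge d$ bits. Suppose that each domain supplies $N$ examples and that the domains can be aligned to divergence $\eta$. The memory needed to come within $\varepsilon$ of the best alignment is then

$$\Theta\left(\min\left\{R,\ \ell+R\left(\frac{d}{N\varepsilon^2}+\min\left\{\frac\eta\varepsilon,\frac{d\eta^2}{\varepsilon^2}\right\}\right)\right\}\right),$$

where $R=bd/\varepsilon^2$ is the cost of replay. In particular, when the domains can be aligned exactly, memory that holds $m$ examples can do the work of $\sqrt{mN}$ examples, and no method does better. The optimal learner stores a hash of a synthetic buffer and later uses the target data to invert the hash.

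## 1 Introduction

Unsupervised domain adaptation (UDA) trains a predictor for an unlabeled target domain with the help of a labeled source domain. Adversarial methods choose a feature extractor under which no discriminator can tell the domains apart [2–5]. In continual learning the domains arrive in order, so the source side of this comparison has to be recalled from memory.

The usual remedy is to replay $m$ stored examples. The error in the estimated $\mathcal H$-divergence is then of order $\sqrt{d/m}$, however many source examples were seen. Shen, Ji, Ma and Gao [1] identified this error as the obstacle to continual adversarial adaptation. They added a second discriminator, trained on the whole source sample, to compensate for it. Their bound improves the coefficient of a Rademacher complexity but remains of order $m^{-1/2}$. This leaves open the question behind their proposal: *how much can source data that were seen, but not kept, make up for a small memory?*

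The natural guess is that they cannot help. Any summary that describes the source on its own, such as a coreset or a generative model, is in the worst case as large as a replay buffer. However, the summary does not have to be readable on its own. A correctly aligned target resembles the source, and so it can supply most of the description. The difficulty is that the correct alignment is unknown, and that closeness for a class of discriminators is a very weak kind of resemblance.

**Contributions**

(i) We construct a source-only discriminator whose induced distribution can be approximately reproduced, in Kullback–Leibler divergence, from an aligned target sample. This gives a learner that recovers a large synthetic buffer from a short hash. It applies to every finite discriminator class.

(ii) We prove matching lower bounds against all learners, which gives the minimax memory up to constants. For exact alignment the optimal error is $\sqrt{d/\sqrt{mN}}$ in place of $\sqrt{d/m}$. This rate is optimal, up to logarithms, already for linear discriminators.

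(iii) We identify when the gain disappears. Replay is minimax optimal if the residual divergence $\eta$ is as large as $\varepsilon$, or if one trainable extractor is shared by both domains.

The results are information-theoretic. Our learner is not computationally efficient.

## 2 Preliminary

**Continual Unsupervised Domain Adaptation.** As in [4], the source extractor and the label predictor are fixed, and a target extractor is learned. The source task is therefore never forgotten. A *problem* consists of:

- a feature space $\mathcal Z$ with $|\mathcal Z|\le2^b$;
- a class $\mathcal H$ of discriminators $h:\mathcal Z\to[-1,1]$ with $|\mathcal H|\le2^d$;
- a class $\Phi$ of target extractors $\phi:\mathcal X\to\mathcal Z$ with $|\Phi|\le2^\ell$, where $\mathcal X$ is arbitrary.

Here $b,d,\ell$ are positive integers. Let $S$ be the source feature distribution, $T$ the target input distribution, and $\phi T$ its image under $\phi$. Write $Ph=\mathbb E_{z\sim P}h(z)$ and

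$$\Delta(P,P')=\max_{h\in\mathcal H}|Ph-P'h|.$$

For products of pairs of $\pm1$ classifiers, $\Delta$ is the $\mathcal H\Delta\mathcal H$-divergence in the target error bound of [2]. For margin losses it bounds the margin disparity discrepancy of [5].

**Definition 2.1.** An *$M$-bit learner* sees $N$ independent draws from $S$ and keeps a string $\Pi\in\{0,1\}^M$. It then sees $\Pi$ and $N$ independent draws from $T$, and outputs $\hat\phi\in\Phi$. Both phases know the problem and share a data-independent random seed. The learner is *$(\varepsilon,\eta)$-accurate* if, whenever $\min_\phi\Delta(S,\phi T)\le\eta$,

$$\Pr\Big[\Delta(S,\hat\phi T)\le\min_{\phi}\Delta(S,\phi T)+\varepsilon\Big]\ge\tfrac34 .$$

The *minimax memory* $M^\star$ is the least $M$ for which every problem has such a learner.

The constants in $\asymp$, $O$ and $\Omega$ are universal. For the minimax statements we assume, for a large universal $C_0$,

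$$\varepsilon\le1/C_0,\qquad \ell\ge d,\qquad N\ge C_0\ell/\varepsilon^2,\qquad \min\{b,d\}\ge C_0\log(b\ell/\varepsilon).\tag{1}$$

The condition on $N$ is the usual sample size for uniform convergence in offline adaptation.

**Self-Contained Summaries Cannot Beat Replay.** Put

$$n=\lceil128(d+5)/\varepsilon^2\rceil,\qquad R=bd/\varepsilon^2 .$$

The following baseline is essentially known; compare [7].

**Proposition 1.** *Assume (1). Replay of $n$ examples is $(\varepsilon,\eta)$-accurate for every $\eta$ and uses $O(R)$ bits. Conversely, for some problem, every summary that can be decoded without the target into a distribution within $\varepsilon$ of $S$, with probability $3/4$, has $\Omega(R)$ bits.*

## 3 Methodology

### 3.1 A Source-Only Discriminator That the Target Can Reproduce

Let $\mathcal H^\pm=\mathcal H\cup(-\mathcal H)$, and put $\lambda=\varepsilon/(16b)$ and $\tau=\varepsilon/(32d)$. Given a distribution $P$ on $\mathcal Z$, consider the game

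$$\min_p\max_q\ \mathcal L_P(p,q),\qquad \mathcal L_P(p,q)=\sum_{h\in\mathcal H^\pm}q(h)(Ph-ph)-\lambda\,\mathrm{Ent}(p)+\tau\,\mathrm{Ent}(q).$$

Here $p$ and $q$ are distributions on $\mathcal Z$ and $\mathcal H^\pm$, and $\mathrm{Ent}$ is Shannon entropy in nats. The game is strictly convex–concave, so it has a unique saddle point $(p_P,q_P)$. With $g_P=\sum_hq_P(h)h$, the optimality conditions are

$$p_P(z)\propto e^{g_P(z)/\lambda},\qquad q_P(h)\propto e^{(Ph-p_Ph)/\tau}.\tag{2}$$

The function $g_P$ is a one-class score, and it plays the role of the source-only head of [1]. It has two properties, proved in Appendix A. First, $p_P$ is within $\varepsilon/8$ of $P$ in $\Delta$. Second, samples from distributions that are close in $\Delta$ give models that are close in KL divergence, even if the samples have disjoint supports.

### 3.2 Storing a Hash of a Synthetic Buffer

We identify a buffer $w\in\mathcal Z^n$ with its empirical distribution. The seed consists of independent $\mathrm{Exp}(1)$ variables $(\zeta_w)_{w\in\mathcal Z^n}$ and an independent, uniformly random function $\chi:\mathcal Z^n\to\{0,1\}^M$. Let $\hat S$ and $\hat T$ be the two empirical distributions.

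**Algorithm 1.**

*Source phase.*

1. Put $\mu=p_{\hat S}^{\otimes n}$ and $W=\arg\min_w\zeta_w/\mu(w)$. This draws a buffer from $\mu$.
2. Keep $\Pi=\chi(W)$. Discard the data, the discriminator and $W$.

*Target phase.*

3. Put $\nu=|\Phi|^{-1}\sum_{\phi}p_{\phi\hat T}^{\otimes n}$.
4. Decode $\hat W=\arg\min\{\zeta_w/\nu(w):\chi(w)=\Pi\}$.
5. Output $\hat\phi\in\arg\min_\phi\Delta(\hat W,\phi\hat T)$.

Step 5 is ordinary adversarial adaptation with replay. The mixture in step 3 lets the learner decode before it knows the alignment, at a cost of $\ell$ bits for the entire buffer.

## 4 Theoretical Analysis

We first bound the memory of the algorithm. This bound does not need (1).

**Theorem 1.** *Consider any problem, any $\varepsilon\in(0,1]$ and $\eta\ge0$, and any $N\ge128(d+\ell+5)/\varepsilon^2$. Put*

$$\kappa=\frac{2048\,bd}{N\varepsilon^2}+b\min\left\{\frac{32\eta}{\varepsilon},\frac{128\,d\eta^2}{\varepsilon^2}\right\}.$$

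*If $M\ge\ell+60n\kappa+70$, then Algorithm 1 is $(\varepsilon,\eta)$-accurate. Moreover, whenever $\min_\phi\Delta(S,\phi T)\le\eta$, with probability at least $3/4$,*

$$\Delta(S,\hat W)\le\frac{3\varepsilon}8\qquad\text{and}\qquad\max_{\phi\in\Phi}\big|\Delta(\hat W,\phi\hat T)-\Delta(S,\phi T)\big|\le\frac\varepsilon2 .$$

**Remark.** The existence of one good extractor suffices to estimate the divergence of every extractor. The shared seed is inessential: Newman's argument [21] replaces it by $O(\ell+\log(bN))$ stored bits.

Our main result is that no learner can improve on the better of Algorithm 1 and replay.

**Theorem 2.** *Under (1), for every $\eta\ge0$,*

$$M^\star\asymp\min\left\{R,\ \ell+R\left(\frac{d}{N\varepsilon^2}+\min\left\{\frac\eta\varepsilon,\frac{d\eta^2}{\varepsilon^2}\right\}\right)\right\}.$$

*The lower bound uses $\pm1$-valued discriminators. It holds even if the target phase knows $T$ exactly.*

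**Remark (rates).** Let $\ell\asymp d$, and let the memory be $M=mb$, the size of $m\le N$ examples. Suppose that $M$ exceeds a large multiple of $\ell$. Solving for $\varepsilon$ within the range (1) gives

$$\varepsilon\ \asymp\ \sqrt{\frac d{\sqrt{mN}}}+\min\left\{\Big(\frac{d^2\eta^2}m\Big)^{1/4},\Big(\frac{d\eta}m\Big)^{1/3},\Big(\frac dm\Big)^{1/2}\right\}.$$

At $\eta=0$ the effective sample size is the geometric mean of what was kept and what was seen. As $\eta$ grows, the rate passes through two intermediate regimes and ends at the replay rate.

**Remark (source-free adaptation).** If $N\ge bd/\varepsilon^4$ and $\eta\le\varepsilon^2/\sqrt{bd}$, then $M^\star\asymp\ell$. A summary the size of the extractor is then enough. In this regime source-free adversarial adaptation, which [1] poses as future work, is possible in principle.

**Remark (target error).** The lower bounds for the terms containing $N$ and $\eta$ also apply to classification. On the instances that prove them, an accurate learner has target error below $0.1$ with probability at least $2/3$. A learner whose memory is below the bound has expected target error at least $0.45$, whatever predictor it outputs (Appendix B.6).

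Next we show that the geometric-mean rate does not depend on an artificial discriminator class.

**Theorem 3.** *Let $\mathcal Z=\{\pm1\}^b$, and let $\mathcal H$ be the halfspaces with integer weights and bias of magnitude at most $b^2$. Let $\eta=0$, $\varepsilon\le1/C_0$, $b\ge C_0\log(1/\varepsilon)$ and $N\ge C_0b\log b/\varepsilon^2$. In the worst case over $\Phi$ with $|\Phi|\le2^b$, the required memory is*

$$\Omega\left(\frac{b^3}{N\varepsilon^4\log^{7/2}(1/\varepsilon)}\right)\qquad\text{and}\qquad O\left(b+\frac{b^3\log^2b}{N\varepsilon^4}\right).$$

Finally, we consider one trainable extractor shared by both domains, as in [1, 3]. In this variant $S$ and $T$ are distributions on inputs of $b$ bits, and $\Delta(\phi S,\phi T)$ replaces $\Delta(S,\phi T)$ in Definition 2.1.

**Proposition 2.** *Under (1), the minimax memory with a shared extractor is $\Theta(b\ell/\varepsilon^2)$, for every $\eta\ge0$ and however large $N$ is. Replay attains it.*

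**Remark.** With a shared extractor, no source-only head can improve the worst-case rate of replay. The gain in Theorem 2 depends on freezing the source features.

## 5 Related Works

**Memory in Continual Learning.** Shen et al. [1] proposed using the full source sample to offset a small buffer. Chen, Papadimitriou and Peng [6] proved that supervised continual learning needs memory linear in the number of tasks. For self-contained sketches, Liberty et al. [7] showed that sampling is essentially optimal for itemset frequencies, and [8, 9] prove related bounds for subspace sketches. In contrast with those results, Theorem 2 gives a polynomial saving over storing samples.

**Trade-offs with Sample Size.** The closest results that we know are the following two. Andoni, Malkin and Nosatzki [10] showed that extra samples reduce the communication needed to test closeness in total variation. Their trade-off concerns one pair of distributions and is polynomial in the alphabet size, here $2^b$. Feldman, Kornowski and Lyu [11] showed that excess memorization decays as dimension over sample size in certain cluster problems. Neither treats a general discriminator class or an unknown alignment.

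**Origins of the Techniques.** Coding with side information at the decoder goes back to Wyner and Ziv [12], and was applied to mean estimation in [13]. Our coding step is a version of the protocols of Braverman and Rao [14] and Li and Anantharam [15]. Maximum-entropy synthetic data appear in [16, 17]. The replace-one argument is from [18], and stability of regularized saddle points is studied in [19].

The lower bounds use the block composition of [7, 20], the Fisher information bound of Barnes, Han and Özgür [22], and the Maurey–Pisier Gaussian rotation. They also use the path argument for $\ell_\infty$ of [23] and the middle Fourier level used in [8]. We prove the versions that we need.

## 6 Conclusion

Source data that were seen but not kept can replace memory, and Theorem 2 gives the exchange rate. Three questions remain open. Can the rate be attained efficiently? Can description length be replaced by VC dimension? What is the exact memory when $\ell$ is much smaller than $d$?

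## A Proof of Theorem 1

**Lemma 1.** *For every $P$, $\Delta(P,p_P)\le\varepsilon/8$.*

*Proof.* Write $(p,q)$ for the saddle point. Comparing $q$ with point masses, and then $p$ with $P$, gives

$$\Delta(P,p)-\lambda\,\mathrm{Ent}(p)\le\mathcal L_P(p,q)\le\mathcal L_P(P,q)\le\tau\,\mathrm{Ent}(q).$$

Now use $\mathrm{Ent}(p)\le b$ and $\mathrm{Ent}(q)\le2d$. ∎

**Lemma 2.** *Let $\Delta(S,U)\le\eta$. Let $\hat S$ and $\hat U$ be independent empirical distributions of $N$ draws from $S$ and $U$. Then $\mathbb E\,\mathrm{KL}(p_{\hat S}\|p_{\hat U})\le\kappa$.*

*Proof.* Write $J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\sum(p-p')\ln(p/p')$. Take any $P$ and $P'$, with solutions $(p,q,g)$ and $(p',q',g')$. The normalizing constants in (2) cancel in $J$, so

$$\lambda J(p,p')=(p-p')(g-g'),\qquad \tau J(q,q')=\big((P-P')-(p-p')\big)(g-g').$$

Adding these gives

$$\lambda J(p,p')+\tau J(q,q')=(P-P')(g-g').\tag{3}$$

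Let $x=\|q-q'\|_1\le2$. Pinsker's inequality gives $J(q,q')\ge x^2$, and the right side of (3) is at most $\Delta(P,P')\,x$. Hence

$$\|g-g'\|_\infty\le x\le\Delta(P,P')/\tau.\tag{4}$$

Let $z_1,\dots,z_N$ be the source sample, and form $\hat S^{(i)}$ by replacing $z_i$ with an independent copy. Then $\Delta(\hat S,\hat S^{(i)})\le2/N$, and $z_i$ is independent of $\hat S^{(i)}$. By (4),

$$\mathbb E(\hat S-S)g_{\hat S}=\frac1N\sum_i\mathbb E\big[g_{\hat S}(z_i)-g_{\hat S^{(i)}}(z_i)\big]\le\frac2{N\tau}.$$

Likewise $\mathbb E(\hat U-U)g_{\hat U}\le2/(N\tau)$. By independence, $\mathbb E(\hat S-S)g_{\hat U}=\mathbb E(\hat U-U)g_{\hat S}=0$.

Now apply (3) to $P=\hat S$ and $P'=\hat U$, and write $\hat S-\hat U=(\hat S-S)+(S-U)-(\hat U-U)$. This gives

$$\lambda\,\mathbb EJ(p_{\hat S},p_{\hat U})\le\frac4{N\tau}+\mathbb E[\eta x-\tau x^2]\le\frac4{N\tau}+\min\Big\{2\eta,\frac{\eta^2}{4\tau}\Big\}=\lambda\kappa.\qquad∎$$

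**Lemma 3.** *Given the two samples, $W$ has law $\mu$ and $\zeta_W/\mu(W)$ has law $\mathrm{Exp}(1)$. For every $L>0$,*

$$\Pr[\hat W\ne W]\le\Pr[\zeta_W/\nu(W)>L]+L2^{-M}.$$

*Proof.* The variables $\zeta_w/\mu(w)$ are independent exponentials whose rates $\mu(w)$ sum to one. This gives the first claim.

Suppose that $\hat W\neq W$ and $\zeta_W/\nu(W)\le L$. Then some $w\ne W$ has $\zeta_w\le L\nu(w)$ and $\chi(w)=\chi(W)$. The expected number of $w$ with $\zeta_w\le L\nu(w)$ is at most $L$. Since $\chi$ is independent of $(\zeta,\mu,\nu)$, each such $w\ne W$ collides with $W$ with probability $2^{-M}$. ∎

*Proof of Theorem 1.* Fix $\phi^*$ with $\Delta(S,\phi^*T)\le\eta$. Put $\nu^*=p_{\phi^*\hat T}^{\otimes n}$ and $\iota=\ln(\mu(W)/\nu^*(W))$. Lemma 2 gives $\mathbb E\iota\le n\kappa$. The negative part of $\iota$ has mean at most $\mathbb Ee^{-\iota}=1$. By Markov's inequality,

$$\Pr[\iota>40(n\kappa+1)]\le1/40.$$

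Also $\Pr[\zeta_W/\mu(W)>4]=e^{-4}<1/40$. Since $\nu\ge2^{-\ell}\nu^*$, outside these two events

$$\zeta_W/\nu(W)\le L:=2^{\ell+2}e^{40(n\kappa+1)}.$$

The assumption on $M$ gives $L2^{-M}\le1/40$. Lemma 3 yields $\Pr[\hat W\ne W]\le3/40$.

By Hoeffding's inequality and a union bound, each of the following fails with probability at most $2e^{-5}$:

$$\Delta(S,\hat S)\le\frac\varepsilon8,\qquad\Delta(p_{\hat S},W)\le\frac\varepsilon8,\qquad\max_\phi\Delta(\phi T,\phi\hat T)\le\frac\varepsilon8 .$$

The total failure probability is below $1/4$. Otherwise, Lemma 1 and the triangle inequality give both displayed bounds of the theorem. The second implies that step 5 has excess divergence at most $\varepsilon$. ∎

## B Proof of Theorem 2

The upper bound follows from Theorem 1 and the replay bound in Proposition 1. For the lower bound it suffices to prove three separate estimates:

$$M^\star=\Omega\Big(\frac{Rd}{N\varepsilon^2}\Big),\qquad M^\star=\Omega\Big(R\min\Big\{1,\frac\eta\varepsilon,\frac{d\eta^2}{\varepsilon^2}\Big\}\Big),\qquad M^\star=\Omega(\min\{\ell,R\}).\tag{5}$$

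Each is proved on a random instance, for every value of the seed. We therefore treat $\Pi$ as a deterministic function of the source sample. Condition (1) ensures that all the constructions respect the size limits of Section 2.

### B.1 Two-View Instances

Let $\mathcal Z=[B]\times V$, and let $f_1,\dots,f_K:V\to\{\pm1\}$ be *tests*. For $k\in[K]$ and $A\subseteq[B]$, define the discriminator

$$h_{k,A}(j,v)=\begin{cases}f_k(v)&j\in A,\\-1&j\notin A.\end{cases}$$

All our distributions have a uniform block index $j$. If $P$ and $P'$ have conditional laws $P_j$ and $P'_j$, choosing $A$ by sign shows that

$$\tfrac12\max_k\operatorname{avg}_j|P_jf_k-P_j'f_k|\ \le\ \Delta(P,P')\ \le\ \max_k\operatorname{avg}_j|P_jf_k-P'_jf_k|.\tag{6}$$

Target inputs are triples $(j,v_0,v_1)$. The extractors select one view per block:

$$\phi_s(j,v_0,v_1)=(j,v_{s_j}),\qquad s\in\{0,1\}^B.$$

A *two-view instance* is generated from a parametric family of laws on $V$ as follows.

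1. Draw a hidden index $k$. Given $k$, draw independent pairs of parameters $(y_j,y'_j)$ for $j\in[B]$, each pair exchangeable.
2. Draw the source $S$ from a law that depends only on $y=(y_j)_j$.
3. Draw $s^*\in\{0,1\}^B$ uniformly and independently. In block $j$ of the target, view $s_j^*$ has law $P_{y_j}$. The other view is independent and has law $P_{y'_j}$.

Let $Q_y$ be the law of $\Pi$ given $y$. Let $y^{(j)}$ be $y$ with $y_j$ replaced by $y'_j$. If the learner outputs $\phi_{\hat s}$, let $\omega$ be the fraction of blocks with $\hat s_j\ne s_j^*$.

**Lemma 4.** *If $\operatorname{avg}_j\mathbb E\,\mathrm{TV}(Q_y,Q_{y^{(j)}})\le0.1$, then $\mathbb E\omega\ge0.45$ and $\Pr[\omega\ge0.1]>0.38$, even if the learner knows $T$.*

*Proof.* Fix $j$. Reveal $k$, all parameter pairs in the order of their views, and all bits of $s^*$ except $s_j^*$. These determine $T$. By exchangeability, $s^*_j$ is still uniform. Its two values give $\Pi$ the laws $Q_y$ and $Q_{y^{(j)}}$. Thus

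$$\Pr[\hat s_j\ne s_j^*]\ge\tfrac12\big(1-\mathbb E\,\mathrm{TV}(Q_y,Q_{y^{(j)}})\big).$$

Averaging over $j$ gives $\mathbb E\omega\ge0.45$. Since $\omega\le1$, we get $\Pr[\omega\ge0.1]\ge0.35/0.9$. ∎

### B.2 The Sampling Term

An *$(r,r',\rho,\beta)$-design* is a finite family of sets $E_a\subseteq[r]$ and unit vectors $u_a\in\mathbb R^r$ such that

$$|E_a|\ge\rho r,\qquad u_a(i)=\beta>0\ \text{ for }i\in E_a,\qquad \operatorname{avg}_au_au_a^\top\preceq I/r'.$$

Given a design, let $V=[r]\times\{\pm1\}^{b_0}$. Index the tests by $k=(a,c)$ with $c\in[b_0]$. We require that $f_{a,c}(i,x)=x_c$ for $i\in E_a$, and that $f_{a,c}(i,x)$ does not depend on $x$ for $i\notin E_a$.

**Lemma 5.** *There is a universal $c_1>0$ with the following property. If $c_1\rho\beta>\varepsilon$ and $N\ge Br$, then every $(\varepsilon,0)$-accurate learner for this problem has*

$$M>\frac{B^2rr'b_0}{3000N}.$$

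*Proof.* **The instance.** For $y_j\in\mathbb R^{r\times b_0}$, let $P_{y_j}$ be the law of $(i,\operatorname{sign}(y_{ji}+G))$. Here $i$ is uniform, $y_{ji}$ is row $i$ of $y_j$, and $G\sim\mathcal N(0,I_{b_0})$.

Draw $k=(a,c)$ uniformly. Independently, draw a standard Gaussian $y\in\mathbb R^{B\times r\times b_0}$. Put $u_{jk}=e_j\otimes u_a\otimes e_c$ and $\xi_j=\langle y,u_{jk}\rangle$. Define $y_j'$ by resampling this one Gaussian coordinate:

$$y^{(j)}=y+(\xi_j'-\xi_j)u_{jk},\qquad\xi_j'\sim\mathcal N(0,1)\text{ independent}.$$

Let block $j$ of the source have law $P_{y_j}$. This is a two-view instance, and $S=\phi_{s^*}T$.

**The memory changes little in most directions.** Fix $y$. Let $N_{ji}$ be the number of source examples with indices $(j,i)$. It is binomial with mean $\bar N=N/(Br)\ge1$. Let $\sigma_{ji}\in\mathbb R^{b_0}$ be the sum of their noise vectors $G$. Differentiating the Gaussian density in a direction $u$ gives

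$$\partial_uQ_y(\pi)=\mathbb E\big[\mathbf 1\{\Pi=\pi\}\langle u,\sigma\rangle\big].$$

Put $\Lambda=15\bar N$. Write $\sigma=\sigma'+\sigma''$, where $\sigma'$ keeps the entries with $N_{ji}\le\Lambda$. Given the counts, $\sigma_{ji}\sim\mathcal N(0,N_{ji}I)$ independently. Hence, for unit $u$,

$$\mathbb E\langle u,\sigma''\rangle^2=\mathbb E\big[N_{11}\mathbf 1\{N_{11}>\Lambda\}\big]\le e^{-\Lambda}\,\mathbb Ee^{2N_{11}}\le e^{7\bar N-\Lambda}\le e^{-8}.$$

Also $\mathbb Ee^{\langle v,\sigma'\rangle}\le e^{\Lambda\|v\|^2/2}$ for every $v$. Let $m_\pi=\mathbb E[\sigma'\mid\Pi=\pi]$. Jensen's inequality gives

$$e^{\langle v,m_\pi\rangle}\le e^{\Lambda\|v\|^2/2}/Q_y(\pi).$$

Taking $v=m_\pi/\Lambda$ yields $\|m_\pi\|^2\le2\Lambda\ln(1/Q_y(\pi))$, and so $\mathbb E\|m_\Pi\|^2\le2\Lambda M$.

The design satisfies $\operatorname{avg}_{j,k}u_{jk}u_{jk}^\top\preceq I/(Br'b_0)$. By Cauchy–Schwarz, for every $y$,

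$$\operatorname{avg}_{j,k}\|\partial_{u_{jk}}Q_y\|_1\le\operatorname{avg}_{j,k}\mathbb E|\langle u_{jk},m_\Pi\rangle|+e^{-4}\le\sqrt{\frac{2\Lambda M}{Br'b_0}}+e^{-4}.\tag{7}$$

Join $y$ to $y^{(j)}$ by replacing $\xi_j$ with $\xi_j\cos\theta+\xi_j'\sin\theta$ for $0\le\theta\le\pi/2$. Given $(j,k)$, each point of this path is standard Gaussian. The velocity at that point is $u_{jk}$ times an independent standard normal variable. Integrating (7) along the path gives

$$\operatorname{avg}_j\mathbb E\,\mathrm{TV}(Q_y,Q_{y^{(j)}})\le\frac\pi4\sqrt{\frac2\pi}\left(\sqrt{\frac{2\Lambda M}{Br'b_0}}+e^{-4}\right).$$

Suppose that $M\le B^2rr'b_0/(3000N)$. Then the right side is at most $0.63(0.1+0.02)<0.1$, and Lemma 4 applies.

**Wrong views cause large divergence.** Let $\psi(t)=\mathbb E\operatorname{sign}(t+G_1)$. For the hidden test $k=(a,c)$,

$$P_{y'_j}f_k-P_{y_j}f_k=\frac1r\sum_{i\in E_a}\big[\psi\big(y_{jic}+\beta(\xi'_j-\xi_j)\big)-\psi(y_{jic})\big].$$

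All the terms have the same sign, because $\psi$ is increasing.

Call block $j$ *good* if $|\xi_j'-\xi_j|\ge1/200$ and at least half of the $i\in E_a$ have $|y_{jic}|,|y'_{jic}|\le4$. In a good block the difference above has magnitude at least $\rho\beta\psi'(4)/400$.

The first condition fails with probability below $0.003$. Each of $y_{jic}$ and $y_{jic}'$ is standard normal, so by Markov's inequality the second fails with probability below $0.001$. By Markov's inequality again, fewer than $5\%$ of the blocks are bad, except with probability $0.08$.

Outside this exceptional event, $\omega\ge0.1$ implies that at least $5\%$ of the blocks are both good and wrong. Then (6) gives

$$\Delta(S,\phi_{\hat s}T)\ge c_1\rho\beta>\varepsilon,\qquad c_1=\psi'(4)/16000 .$$

The learner therefore fails with probability at least $0.38-0.08>1/4$. ∎

For the rest of Appendix B, let $B$ be the power of two in $(d/4,d/2]$, and let $b_0=\lfloor b/2\rfloor$.

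Let $r$ be the largest power of two with $c_1/(2\sqrt r)>\varepsilon$. Take the $u_a$ to be the normalized rows of the Sylvester–Hadamard matrix of order $r$, and let $E_a$ be the set where $u_a$ is positive. This is an $(r,r,\frac12,r^{-1/2})$-design with $r\asymp\varepsilon^{-2}$. Lemma 5 gives $M^\star=\Omega(d^2b/(N\varepsilon^4))$, which is the first bound in (5).

### B.3 Prescribing the Means of Many Tests

**Lemma 6.** *There are a number $\gamma\asymp\varepsilon$ with $\gamma\ge100\varepsilon$, an even $K\asymp b/\varepsilon^2$, and $K$ tests on a set $V$ with $\log_2|V|\le b/2+O(\log(1/\varepsilon))$, such that the following holds. For every $\theta\in[-1,1]^K$, some law $D_\theta$ on $V$ satisfies $D_\theta f_k=\gamma\theta_k$ for all $k$.*

*Proof.* Let $K_0$ be the largest even integer with $\gamma:=(3K_0)^{-1/2}\ge100\varepsilon$. Let $\xi=(\xi_1,\dots,\xi_{K_0})$ be 4-wise independent uniform signs on a probability space $\Omega$ of size at most $(2K_0)^4$. Polynomials of degree at most three over a binary field give such a space.

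For $X=\langle v,\xi\rangle$ we have $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives

$$\mathbb E|X|\ge\|v\|_2/\sqrt3\ge\gamma\|v\|_1.$$

The compact convex set $\{\mathbb E[\varphi\xi]:\varphi:\Omega\to[-1,1]\}$ has support function $v\mapsto\mathbb E|\langle v,\xi\rangle|$. It therefore contains $\gamma[-1,1]^{K_0}$.

Put $V=\Omega\times\{\pm1\}^{b_0}$ and $K=K_0b_0$, with tests $f_{a,c}(i,x)=\xi_a(i)x_c$. For each $c$, choose $\varphi_c$ with $\mathbb E[\varphi_c\xi]=\gamma\theta_{\cdot,c}$. To sample from $D_\theta$, draw $i\in\Omega$, and then draw each $x_c$ with mean $\varphi_c(i)$. ∎

### B.4 The Misalignment Term

**The instance.** Assume $\eta>0$. Put $\eta'=\min\{\eta,\varepsilon\}$ and $\alpha=\pi\gamma/\eta'>1$. Choose integers $G$ and $L$ as follows.

- If $\alpha\le B$, let $L=1$ and let $G$ be the largest power of two not exceeding $B/\alpha$.
- If $\alpha>B$, let $G=1$ and $L=\lceil\alpha/B\rceil$.

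In both cases $G$ divides $B$, and

$$\frac{LB}G\ge\alpha,\qquad\frac G{L^2}\ge\frac14\min\Big\{\frac B\alpha,\frac{B^2}{\alpha^2}\Big\}.\tag{8}$$

Group the tests of Lemma 6 into $K'=K/2$ pairs. For $y_j\in\mathbb Z_{2L}^{K'}$, let $P_{y_j}$ be a law under which pair $k$ has means

$$\gamma\big(\cos(\pi y_{jk}/L),\ \sin(\pi y_{jk}/L)\big).$$

Draw $y\in\mathbb Z_{2L}^{B\times K'}$ and the hidden index $k^*\in[K']$ uniformly and independently. Put $y'_j=y_j+Le_{k^*}$. Each pair $(y_j,y_j')$ is exchangeable, because $2L=0$ in $\mathbb Z_{2L}$.

Split the blocks into $G$ equal groups. For each group $g$ and each $k\in[K']$, draw a uniform block $J_{gk}$ of that group and a uniform bit $a_{gk}\in\{0,1\}$, all independently. Block $j$ of the source has law $P_{x_j}$, where

$$x=y+\sum_{g,k}a_{gk}\,e_{J_{gk},k}.$$

For each $k$, at most $G$ blocks move, each by one step. By (6) and (8),

$$\Delta(S,\phi_{s^*}T)\le\frac{\gamma\pi G}{LB}\le\eta'.$$

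In a wrong block, the two tests of pair $k^*$ change by at least $2\gamma$ in total. By (6), $\Delta(\phi_{s^*}T,\phi_{\hat s}T)\ge\gamma\omega/2$. Hence $\omega\ge0.1$ implies

$$\Delta(S,\phi_{\hat s}T)\ge5\varepsilon-\eta'>\eta'+\varepsilon,$$

and the learner fails.

**One step changes the memory little.** Let $Q^{gk}_y$ be the law of $\Pi$ given $y$ and $a_{gk}=0$. Then $Q_y$ is the average of $Q^{gk}_{y+v}$ over the random shift $v=a_{gk}e_{J_{gk},k}$. For a block $j$ in group $g$, convexity and the uniformity of $y$ give

$$\mathbb E_y\mathrm{TV}(Q_y,Q_{y+e_{jk}})\le\mathbb E_y\mathrm{TV}(Q^{gk}_y,Q^{gk}_{y+e_{jk}}).$$

The two laws on the right are those of $\Pi$ given $y$, $J_{gk}=j$ and the two values of $a_{gk}$. By Pinsker's inequality, the squared total variation between two equally likely laws is at most twice the mutual information, in nats, with the bit that selects them. Therefore

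$$\operatorname{avg}_{j\in g}\mathbb E_y\mathrm{TV}(Q_y,Q_{y+e_{jk}})\le\sqrt{2I(a_{gk};\Pi\mid y,J_{gk})}\le\sqrt{2I(a_{gk};\Pi\mid y,J)},$$

where $J$ collects all the $J_{g'k'}$. The last step holds because the other entries of $J$ are independent of $(a_{gk},y,J_{gk})$.

The bits $a_{gk}$ are independent given $(y,J)$, so $\sum_{g,k}I(a_{gk};\Pi\mid y,J)\le M$. The path from $y$ to $y^{(j)}$ has $L$ steps, each starting at a uniform point. The triangle inequality and concavity now give

$$\operatorname{avg}_j\mathbb E\,\mathrm{TV}(Q_y,Q_{y^{(j)}})\le L\sqrt{\frac{2M}{GK'}}.$$

By Lemma 4, an accurate learner needs $M>GK'/(200L^2)$. Substitute (8), together with $K'\asymp b/\varepsilon^2$, $B\asymp d$ and $\alpha\asymp\varepsilon/\eta'$. This gives the second bound in (5).

### B.5 The Extractor Term

By the Gilbert–Varshamov bound, $\{\pm1\}^{B\times K}$ contains at least $e^{BK/8}$ matrices at pairwise Hamming distance at least $BK/4$. To each such $\theta$, associate the distribution whose block $j$ has law $D_{\theta_j}$. By (6), these distributions are pairwise at distance at least $\gamma/4\ge25\varepsilon$. Note that $BK\asymp R$.

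Take $L=\min\{2^\ell,\lceil e^{BK/8}\rceil\}$ of them, say $S_1,\dots,S_L$. Let $T=S_1\otimes\cdots\otimes S_L$, and let $\Phi$ consist of the $L$ coordinate projections. Let the source be $S_i$ for a uniform $i$.

The best divergence is zero, and an accurate learner must identify $i$. The target is independent of $i$, so the probability of this is at most $2^M/L$. Hence $M\ge\log_2L-1$. This is the third bound in (5), and it completes the proof of Theorem 2. ∎

### B.6 Target Error

In a two-view instance, append an independent uniform sign $o$ to every example. For a source example, $o$ is the label, and the fixed predictor reads it. For a target example in block $j$, the label is $(-1)^{s^*_j}o$, and $\phi_s$ passes on $(-1)^{s_j}o$. The discriminators ignore this coordinate, so the arguments above are unchanged.

The target error of $\phi_{\hat s}$ is exactly $\omega$. By B.2 and B.4, an accurate learner has $\omega<0.1$ with probability at least $0.75-0.08>2/3$. Conversely, any prediction on a fresh example in block $j$ amounts to a guess of $s_j^*$. When the hypothesis of Lemma 4 holds, the expected error of any predictor is therefore at least $0.45$.

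## C Proof of Theorem 3

The class has $d=O(b\log b)$, so the upper bound follows from Theorem 1.

For the lower bound, we realize a design with halfspaces. Let $t$ be a multiple of four, put $r=2^t$, and identify $[r]$ with $\{\pm1\}^t$. Put $r'=\binom t{t/2}$. For $a\in\{\pm1\}^t$, define

$$E_a=\{i:\langle a,i\rangle=0\},\qquad u_a(i)=\frac{(-1)^{t/4}}{\sqrt{rr'}}\sum_{F\subseteq[t],\,|F|=t/2}\ \prod_{l\in F}a_li_l .$$

By orthogonality of characters, $\|u_a\|=1$, and $\operatorname{avg}_au_au_a^\top$ is $1/r'$ times an orthogonal projection.

For $i\in E_a$, the sum is the coefficient of $z^{t/2}$ in $(1-z^2)^{t/2}$, which is $(-1)^{t/4}\binom{t/2}{t/4}$. We thus have a design with

$$\rho=\frac{r'}r\asymp t^{-1/2},\qquad\beta=\frac{\binom{t/2}{t/4}}{\sqrt{rr'}}\asymp t^{-1/4}r^{-1/2}.$$

Choose the largest multiple $t$ of four for which $c_1\rho\beta>\varepsilon$. Then

$$t\asymp\log(1/\varepsilon),\qquad r\asymp\varepsilon^{-2}t^{-3/2},\qquad rr'\asymp\varepsilon^{-4}t^{-7/2}.$$

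Use the tests $f_{a,c}(i,x)=\operatorname{sign}(\langle a,i\rangle+x_c)$. Since $\langle a,i\rangle$ is even, this equals $x_c$ on $E_a$ and does not depend on $x$ elsewhere.

Take $B=b_0=\lfloor b/3\rfloor$. Encode the block $j$ by $w\in\{\pm1\}^B$, with $w_{j'}=1$ exactly when $j'=j$. The triple $(w,i,x)$ fits in $\{\pm1\}^b$, and

$$h_{(a,c),A}=\operatorname{sign}\Big(\langle a,i\rangle+x_c-(t/2+1)\sum_{j'\notin A}(1+w_{j'})\Big)$$

is a halfspace in $\mathcal H$. Using all of $\mathcal H$ can only increase $\Delta$, and the best divergence remains zero. Lemma 5 now gives

$$M=\Omega\big(b^3/(N\varepsilon^4t^{7/2})\big).\qquad∎$$

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Store $n$ source examples, and use them in place of $\hat W$ in step 5 of Algorithm 1. The Hoeffding bounds of Appendix A give accuracy.

For the converse, draw $S$ uniformly from the $e^{\Omega(R)}$ separated distributions of B.5. A distribution within $\varepsilon$ of $S$ identifies $S$. This is possible with probability $3/4$ only if $M=\Omega(R)$. ∎

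*Proof of Proposition 2.* Since $|\mathcal H|\,|\Phi|\le2^{2\ell}$, replay of $O(\ell/\varepsilon^2)$ inputs suffices by Hoeffding's inequality.

For the lower bound, take the tests of Lemma 6 and $B=\lfloor\ell/2\rfloor$. Inputs are $(t,j,v)\in\{0,1\}\times[B]\times V$, with $t=1$ in the source and $t=0$ in the target. Features are signs, and the only discriminator is the identity. The extractors are

$$\phi_{k,s}(t,j,v)=s_j^{\,t}f_k(v),\qquad k\in[K],\ s\in\{\pm1\}^B.$$

Draw $\theta\in\{\pm1\}^{B\times K}$ and $k^*\in[K]$ uniformly and independently. Source block $j$ has law $D_{\theta_j/2}$. Every target block has law $D_\vartheta$, where $\vartheta_{k^*}=1/2$ and $\vartheta_k=1$ for $k\ne k^*$. Then

$$\Delta(\phi_{k,s}S,\phi_{k,s}T)=\gamma\big|\vartheta_k-\tfrac12\operatorname{avg}_js_j\theta_{jk}\big|.$$

For $k\ne k^*$ this is at least $\gamma/2$. For $k=k^*$ it is $\gamma$ times the fraction of $j$ with $s_j\ne\theta_{jk^*}$. The minimum is zero.

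Since $\gamma\ge100\varepsilon$, an accurate learner predicts a uniformly random entry of $\theta$ with error probability at most $0.25+0.01$. The entries are independent, and the target carries no information about them. By Fano's inequality, with $h_2$ the binary entropy,

$$M\ge(1-h_2(0.26))BK=\Omega(b\ell/\varepsilon^2).\qquad∎$$
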